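# Limits of algorithmic anti-differentiation: A sharp hardness threshold for PageRank push on weighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gleich and Mahoney showed that the "push" procedure for personalized PageRank solves an $\ell_1$-regularized problem exactly when its parameter $\rho$ equals 1. They asked what it solves in the faster case $\rho<1$. We determine how accurately an optimization problem of polynomial size can describe that case on weighted undirected graphs. Fix a rational $\rho\in[0,1)$. As the teleportation probability tends to zero, their problem describes the output of push with worst-case 1-norm error $(1-\rho)/2$, and an average of two of its solutions halves this to $(1-\rho)/4$. Unless $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$, no polynomial-size problem with an efficiently computable objective, convex or not, achieves a smaller constant. The reason is that push can simulate any polynomial-space computation, whatever rule selects the next vertex. The hard instances use exponentially large weights and exponentially small tolerance and teleportation probability, all written in binary.

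## 1. Introduction

A heuristic becomes much easier to reason about once it is known to solve an optimization problem. Its output can then be studied through optimality conditions, without following the steps that produced it. Gleich & Mahoney (2014) call such a problem an *algorithmic anti-derivative*. Their main example is a version of the push procedure of Andersen et al. (2006) in which each step leaves behind a fraction $\rho$ of the stopping tolerance. For $\rho=1$, they prove that push solves an $\ell_1$-regularized, 2-norm version of a min-cut problem. Implementations use smaller values, such as $\rho=1/2$. Gleich and Mahoney expected a precise characterization to exist for these values too, and left its form open.

In this paper, we ask how far their theorem can be extended. We allow an anti-derivative to be nonconvex, to use integer and auxiliary variables, and to depend on the whole input. We require only that it have polynomial size and be efficiently evaluable, and that its solutions lie within 1-norm distance $\delta$ of a possible output of push. For scale, the exact PageRank vector has 1-norm one.

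Section 3.1 gives the positive result. With $\alpha$ denoting the odds of teleporting, the average of two $\ell_1$-regularized solutions is within $(1-\rho)/4+\sqrt\alpha$ of every output.

Sections 3.2–3.4 give the matching lower bound. We construct weighted graphs on which push, started from one seed, simulates a given Boolean network. Only one push is legal at each step of the simulation, so the selection rule plays no part. The outcome decides whether the output has 1-norm near zero or at least about $(1-\rho)/2$, and distinguishing these cases is PSPACE-hard. An anti-derivative with $\delta<(1-\rho)/4$ would therefore imply $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$.

Barring that collapse, the theorem for $\rho=1$ has no polynomial-size counterpart for $\rho<1$ that is valid, as that theorem is, for all weights and parameters. Read as an approximate description for small $\alpha$, it can be improved by a factor of two and no more. Our hard instances have exponentially small $\alpha$. Some such condition is necessary, because push can be run in polynomial time when $1/\alpha$ is polynomially bounded.

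Several lines of earlier work bear on these results. First, Fountoulakis et al. (2019) develop the $\ell_1$ formulation and note that the output of push depends on the order of the steps. Ha et al. (2021) place the support of the lazy push output between the supports of two regularized solutions, and Section 3.1 builds on this bracketing idea. Gleich & Kloster (2016) compare $\rho<1$ with $\rho=1$ empirically. Recent fast algorithms (Cui et al., 2026; Zhou, 2026) solve the regularized problem or meet the stopping condition of push, which does not require reproducing its output. Second, Dauber et al. (2020) and Vardi & Shamir (2021) rule out classes of implicit regularizers for gradient methods. Third, PSPACE-hardness of prediction is known for other iterative methods, including simplex (Adler et al., 2014; Fearnley & Savani, 2015) and $k$-means (Roughgarden & Wang, 2016).

Finally, push with $\rho<1$ is a dissipative form of the sandpile of Zhang (1989). Circuits have been embedded in abelian sandpiles (Moore & Nilsson, 1999) and, closest to our construction, in undirected majority networks (Goles et al., 2016). We follow the latter in using clocks and iterated circuits. There the update schedule is part of the input, whereas our graph must enforce its own schedule. For this we borrow two-rail signals with acknowledgments from self-timed circuit design (Seitz, 1980).

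## 2. Notation and background

Let $G$ be a connected, undirected graph on $n$ vertices, with positive integer weights and no self-loops. Let $\mathbf A$ be its adjacency matrix, $\mathbf d$ its vector of weighted degrees, $\mathbf D=\mathrm{diag}(\mathbf d)$, and $\mathbf e$ the all-ones vector. An *instance* $I=(G,\mathbf v,\beta,\tau)$ adds a teleportation distribution $\mathbf v$, a parameter $0<\beta<1$, and a tolerance $\tau>0$. All numbers are rational and written in binary. Throughout, $\rho\in[0,1)$ is a fixed rational, and

$$\alpha=\frac{1-\beta}{\beta},\qquad \kappa=(1-\rho)\tau,\qquad \mathbf M=\mathbf D-\beta\mathbf A .$$

The matrix $\mathbf M$ is positive definite. The residual of a vector $\mathbf x$ is $\mathbf r(\mathbf x)=(1-\beta)\mathbf v-\mathbf M\mathbf D^{-1}\mathbf x$. It vanishes at the PageRank vector, and it satisfies

$$\mathbf e^T\mathbf r(\mathbf x)=(1-\beta)(1-\mathbf e^T\mathbf x).\tag{1}$$

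The push procedure starts from $\mathbf x=0$ and maintains $\mathbf r=\mathbf r(\mathbf x)$. A vertex $j$ is *active* if $r_j>\tau d_j$. While an active vertex exists, the procedure picks one and increases $x_j$ by $r_j-\rho\tau d_j$. A *run* is any sequence of such pushes continued until no vertex is active, and its *output* is the final $\mathbf x$. The residual stays nonnegative, so $\mathbf e^T\mathbf x\le1$ by (1), and every run is finite.

We will often use the *heights* $h_i=(r_i-\rho\tau d_i)/(\kappa d_i)$. A vertex $j$ is active exactly when $h_j>1$. A push at $j$ has *amplitude* $a=h_j$, and its effect is

$$x_j\leftarrow x_j+\kappa d_ja,\qquad h_j\leftarrow0,\qquad h_i\leftarrow h_i+\frac{\beta A_{ij}}{d_i}\,a\quad(i\ne j).\tag{2}$$

For $\lambda>0$, let $\mathbf x(\lambda)=\mathbf D\mathbf z$, where $\mathbf z$ solves

$$\begin{array}{ll}\text{minimize}&\tfrac12\mathbf z^T\mathbf M\mathbf z-(1-\beta)\mathbf v^T\mathbf z+\lambda\|\mathbf D\mathbf z\|_1\\ \text{subject to}&\mathbf z\ge0.\end{array}\tag{3}$$

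Up to scaling, Prob. (3) with $\lambda=\tau$ is the anti-derivative for $\rho=1$ in Theorem 3 of Gleich & Mahoney (2014). Its optimality conditions give $0\le\mathbf r(\mathbf x(\lambda))\le\lambda\mathbf d$, with equality on the right wherever $\mathbf x(\lambda)$ is positive. As a convex quadratic program with rational data, it can be solved exactly in polynomial time (Kozlov et al., 1980).

A lower bound needs a definition of the problems that it excludes.

**Definition 1** A *polynomial-size anti-derivative with error $\delta$* consists of an objective $F(I,y)\in\mathbb Q\cup\{\infty\}$ and a read-out map $X(I,y)\in\mathbb Q^n$, both computable in polynomial time. The variable $y$ ranges over the bit strings of some fixed polynomial length in $|I|$. For every instance $I$ and every minimizer $y$ of $F(I,\cdot)$, some run on $I$ must have an output $\mathbf x$ with $\|X(I,y)-\mathbf x\|_1\le\delta$.

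The value $\infty$ encodes constraints. We do not assume that $F$ is easy to minimize.

## 3. Main theoretical results

We prove the upper bound in Section 3.1. The lower bound takes three steps: from Boolean networks to a game about orderings (Section 3.2), from the game to a sandpile (Section 3.3), and from the sandpile to push (Section 3.4).

### 3.1. Relating push to a pair of regularized problems

A push resets a height to 0, and a run can end with heights as large as 1. This suggests an effective penalty anywhere between $\rho\tau$ and $\tau$. For small $\alpha$, only about half of that range matters, because on each edge the endpoint that was pushed later leaves residual on the other. Orienting edges by firing times in this way is familiar from chip-firing (Björner et al., 1991).

**Theorem 1** *Let $\tau'=\rho\tau+\beta\kappa/2$ and $\bar{\mathbf x}=\frac12(\mathbf x(\tau)+\mathbf x(\tau'))$. The output $\mathbf x$ of every run satisfies*

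$$\|\mathbf x-\mathbf x(\tau)\|_1\le\frac{1-\rho}2+\sqrt\alpha,\qquad \|\mathbf x-\bar{\mathbf x}\|_1\le\frac{1-\rho}4+\sqrt\alpha .$$

**Proof** For any two vectors $\mathbf x^1,\mathbf x^2$, let $\boldsymbol\phi$ be the positive part of $\mathbf D^{-1}(\mathbf x^1-\mathbf x^2)$. The off-diagonal entries of $\mathbf M$ are nonpositive, so

$$\boldsymbol\phi^T\mathbf M\boldsymbol\phi\le\boldsymbol\phi^T\mathbf M\mathbf D^{-1}(\mathbf x^1-\mathbf x^2)=\boldsymbol\phi^T\big(\mathbf r(\mathbf x^2)-\mathbf r(\mathbf x^1)\big).\tag{4}$$

Take $\mathbf x^1=\mathbf x(\tau)$ and any $\mathbf x^2\ge0$ with $\mathbf r(\mathbf x^2)\le\tau\mathbf d$. Where $\phi_i>0$ we have $r_i(\mathbf x^1)=\tau d_i$, so the right side of (4) is nonpositive and $\boldsymbol\phi=0$. Hence $\mathbf x\ge\mathbf x(\tau)$ and $\mathbf x(\tau')\ge\mathbf x(\tau)$. This is the usual least action argument for divisible sandpiles (cf. Levine & Peres, 2009).

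Next, $\mathbf r(\mathbf x(\tau'))\ge(\tau'/\tau)\,\mathbf r(\mathbf x(\tau))$. On the support of $\mathbf x(\tau')$ this follows from the optimality conditions. At any other vertex both vectors vanish, and the larger vector has the larger residual. By (1),

$$\|\mathbf x(\tau')-\mathbf x(\tau)\|_1\le1-\frac{\tau'}\tau\le\frac{1-\rho}2+\frac{1-\beta}2.\tag{5}$$

It remains to bound how far $\mathbf x$ exceeds $\mathbf x(\tau')$. Order the vertices by the time of their last push, with unpushed vertices first, and denote this order by $\prec$. If $i\prec j$ and $j$ was pushed, then the last push at $j$ added at least $\beta\kappa A_{ij}$ to $r_i$, and this was never removed.

Let $\Omega$ be the total weight of the edges with a pushed endpoint. Since $\mathbf e^T\mathbf r\le1-\beta$, we get $\Omega\le\alpha/\kappa$. Also, every pushed vertex $i$ has $r_i\ge\rho\tau d_i+\beta\kappa\sum_{j\succ i}A_{ij}$, that is,

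$$\tau'd_i-r_i\le\frac{\beta\kappa}2\Big(\sum_{j\prec i}A_{ij}-\sum_{j\succ i}A_{ij}\Big).$$

Apply (4) with $\mathbf x^1=\mathbf x$ and $\mathbf x^2=\mathbf x(\tau')$. Now $\boldsymbol\phi$ is supported on pushed vertices. Dividing by $\beta$ and collecting terms by edge gives

$$\alpha\sum_id_i\phi_i^2+\sum_{\{i,j\}}A_{ij}(\phi_i-\phi_j)^2\le\frac\kappa2\sum_{\{i,j\}}A_{ij}|\phi_i-\phi_j| .$$

Since $\kappa t/2-t^2\le\kappa^2/16$ for all $t$, we have $\alpha\sum_id_i\phi_i^2\le\kappa^2\Omega/16$. The degrees of the pushed vertices sum to at most $2\Omega$, so Cauchy–Schwarz yields

$$\|\mathbf D\boldsymbol\phi\|_1^2\le2\Omega\cdot\frac{\kappa^2\Omega}{16\alpha}\le\frac\alpha8 .$$

The vector $\mathbf x-\mathbf D\boldsymbol\phi$ lies entrywise between $\mathbf x(\tau)$ and $\mathbf x(\tau')$. Its distance from $\mathbf x(\tau)$ is at most the bound in (5), and its distance from $\bar{\mathbf x}$ is at most half of that. Both claims follow because $(1-\beta)/2+\sqrt{\alpha/8}\le\sqrt\alpha$. ∎

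When $\alpha$ is not small, a standard contraction argument gives a short run.

**Lemma 1** *Let $\tau<1$. Sweeping repeatedly through the vertices, and pushing each one that is active when visited, ends after $O\big(\frac n{1-\beta}(\log\frac1\tau+\frac1{1-\rho})\big)$ pushes.*

**Proof** Let $\boldsymbol\psi=\mathbf M^{-1}\mathbf r\ge0$ be the degree-normalized error. Initially $\|\boldsymbol\psi\|_\infty\le1$. A push at $i$ lowers $\psi_i$ by more than $\kappa$ and changes no other entry. Just after $i$ is visited,

$$\psi_i=r_i/d_i+\beta(\mathbf D^{-1}\mathbf A\boldsymbol\psi)_i\le\tau+\beta\|\boldsymbol\psi\|_\infty .$$

After $\lceil\ln(1/\tau)/(1-\beta)\rceil$ sweeps, therefore, $\|\boldsymbol\psi\|_\infty\le2\tau/(1-\beta)$. Each vertex is then pushed at most $2/((1-\beta)(1-\rho))$ more times. ∎

### 3.2. Relating Boolean networks to an ordering game

Two things make it difficult to compute with push. Every edge carries influence in both directions, and we do not control which active vertex goes next. We deal with both by storing information in the *order* of the pushes, and we first do so in an idealized game.

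**Definition 2** An *ordering game* has a set of players, symmetric nonnegative integer weights $w_{ij}$ between distinct players, integer offsets $c_i(t)$ that depend only on $i$ and the parity of $t$, and an initial ordering $\pi_0$. In round $t=1,2,\dots$ the players move once each, producing an ordering $\pi_t$. Let $W_i(t)$ be the total weight between $i$ and the players before it in $\pi_t$. During round $t$, a player $i$ that has not yet moved has *excess*

$$\xi_i=\sum_{j\text{ already moved in round }t}w_{ij}\;-\;W_i(t-1)\;+\;c_i(t),$$

and it may move only if $\xi_i>0$. The game *stops* if a round is unfinished and nobody may move. It is *forced* if, in every position reached, no excess is zero and at most one is positive.

A *NOR network* has gates $1,\dots,N$ and an initial state $\chi(0)\in\{0,1\}^N$. Each gate $k$ has a set $\mathrm{In}(k)$ of one or two input gates, and $\chi_k(t)=1$ exactly when $\chi_j(t-1)=0$ for all $j\in\mathrm{In}(k)$. The *halting time* $t^*$ is the first $t\ge1$ with $\chi_1(t)=1$.

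**Lemma 2** *From a NOR network with finite halting time $t^*$, we can construct in polynomial time a forced game with $48N$ players, two of which are named $p_0$ and $p_1$. All weighted degrees and offsets are at most $48N$ in absolute value. The game stops during round $t^*$, immediately after $p_{t^*\bmod2}$ moves in that round.*

**Proof** *Players.* Make four layers of the network, indexed by $\ell$ modulo 4. For each gate $k$, bit $b$, and layer $\ell$, create a *rail* $(k,b,\ell)$ consisting of two players, a *decider* and a *follower*.

Each rail has its own *reset slot*. The two rails $(k,0,\ell)$ and $(k,1,\ell)$ also share an *early slot* and a *late slot*. A slot consists of two more players, its *opening marker* and its *closing marker*. This makes $48N$ players in all.

List the slots in four consecutive blocks, numbered $0,1,2,3$. Block $\ell$ contains, in this order,

$$\text{the early slots of layer }\ell,\qquad\text{the reset slots of layer }\ell+1,\qquad\text{the late slots of layer }\ell.$$

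*Intended orderings.* In $\pi_t$, for $0\le t\le t^*$, all markers appear in the listed order. Each rail is inserted, decider first, between the markers of one of its slots:

- If $\ell\equiv t\pmod2$, the rail $(k,b,\ell)$ is *evaluated*. It goes in its early slot if $\chi_k(t)=b$, and in its late slot otherwise.
- If $\ell\not\equiv t\pmod2$, it goes in its reset slot.

*Weights.* The nonzero weights are as follows.

| Pair of players | Weight |
|---|---|
| consecutive markers in the list | $2$ |
| a decider and the opening marker of its early, late, reset slot | $6,\ 6,\ 12$ |
| a follower and the closing marker of each of its three slots | $2$ |
| the decider and follower of one rail | $4N+14$ |
| the follower of $(j,b,\ell-1)$ and the decider of $(k,b,\ell)$, for $j\in\mathrm{In}(k)$ | $2$ |

We choose the offsets so that, along the intended orderings, each player's excess is at most $-1$ just before its immediate predecessor moves, and at least $1$ just after. The first player of a round will start with excess 1. There will be one exception, which stops the game. Excesses never decrease within a round, so this property shows that the game is forced and follows the intended orderings.

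*Markers.* For a marker $i$, the value $W_i(t)$ depends only on the parity of $t$. To see this, note that the state $\chi(t)$ affects $\pi_t$ only by exchanging the two rails of an evaluated gate. A marker of an early or late slot has equal weights to those two rails. A marker of a reset slot lies in a different block from the early and late slots of its rail.

We may therefore set $c_i(t)=W_i(t-1)-W_i(t)+1$. The marker then has excess 1 at its turn. Unless it is first in the round, it is joined to its predecessor with weight 2, so its excess was $-1$ one move earlier.

*Followers.* Set $c_i(t)=2N+7$. The decider always precedes the follower, and the follower's other weights total at most $2N+6$. Once the decider has moved, the excess is at least $-(2N+6)+(2N+7)=1$. Before that, it is at most $(2N+6)-(4N+14)+(2N+7)=-1$.

*Deciders.* Let $i$ be the decider of $(k,b,\ell)$, and let $\sigma(t)\in\{0,1,2\}$ count the inputs $j\in\mathrm{In}(k)$ with $\chi_j(t)=b$. In a reset round, $i$ lies between the early and late slots of layer $\ell-1$. Hence

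$$W_i(t)=R_i+2\sigma(t)$$

for a constant $R_i$. In an evaluation round, the input followers of $i$ sit in fixed slots of block $\ell-2$. Hence, for a constant $E_i$, we have $W_i(t)=E_i$ if the rail is early and $W_i(t)=E_i+6$ if it is late. Both constants lie in $[0,28]$. Define

$$\theta_i=\begin{cases}2|\mathrm{In}(k)|-1&b=0\\ 1&b=1,\ k\neq1\\ -1&b=1,\ k=1,\end{cases}\qquad c_i(t)=\begin{cases}R_i-E_i+\theta_i&\text{in evaluation rounds}\\ E_i-R_i+7&\text{in reset rounds.}\end{cases}$$

In a reset round, the excess of $i$ at its turn is $2\sigma(t)+7$ or $2\sigma(t)+1$. This lies in $[1,11]$, and it was 12 lower one move earlier.

In an evaluation round, the excess just after the early slot opens is

$$\xi=\theta_i-2\sigma(t-1),$$

an odd number in $[-5,3]$. One move earlier it was $\xi-6\le-3$. If $i$ does not move in the early slot, its excess stays at $\xi$ until the late slot opens, and then becomes $\xi+6\ge1$. For $(k,b)\ne(1,1)$, the NOR rule says exactly that $\xi>0$ if and only if $\chi_k(t)=b$. So these deciders move in the intended slots.

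For $(k,b)=(1,1)$, we always have $\xi<0$. This agrees with the intended ordering in rounds $1\le t<t^*$. For $\ell\in\{0,1\}$, let $p_\ell$ be the opening marker of the early slot of gate 1 in layer $\ell$. In round $t^*$, play follows $\pi_{t^*}$ up to and including $p_{t^*\bmod2}$. At that point every remaining player has negative excess, and the game stops.

Finally, the weighted degrees are at most $\max(4N+42,\,6N+20)$, and the absolute offsets are at most $\max(35,\,2N+7)$. Both are at most $48N$. ∎

### 3.3. Relating the ordering game to a sandpile

The game treats every move as a unit signal and supplies rounds of alternating parity for free. We now obtain both from dynamics of the form (2).

**Definition 3** A *sandpile* has a set of sites, symmetric weights $w_{ij}\ge0$ between distinct sites, capacities $C_i>0$, and masses $m_i\ge0$. A site $j$ is *active* if $m_j>C_j$. *Firing* it, with amplitude $a=m_j/C_j$, sets $m_j=0$ and adds $aw_{ij}$ to every other $m_i$.

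**Lemma 3** *Take a forced game with $B\ge48$ players, whose weighted degrees and absolute offsets are at most $B$, and which stops during some round $t^*\le T$. From the game and $T$, we can construct in polynomial time a sandpile on the players and four more sites such that:*

1. *Capacities are integers, and weights and initial masses are multiples of $1/2$. All are bounded by a polynomial in $B$ and $T$. Every site has $C_i\ge2+\sum_jw_{ij}$, and initially $m_i\le2C_i$.*
2. *At most one site is active at any time. Each site fires at most $T$ times, with amplitudes at most 2.*
3. *The players fire in the same sequence as they move in the game, with amplitudes in $[1,1+\frac1{4T}]$. After the last of these firings, no site is active.*

**Proof** Set

$$L=1000B^3T,\qquad\Gamma=320B^2TL,\qquad\mu=B/L,\qquad q=1+\mu .$$

Add two *drivers* $u,u'$ and two *oscillators* $o_0,o_1$. Join $u$ to $u'$ with weight $\Gamma$. Join each driver to each player, and $u'$ to each oscillator, with weight $L$. For $t\in\{0,1\}$, join $o_t$ to player $i$ with weight

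$$\omega_i(t)=2B+c_i(t)/2\in[\tfrac32B,\tfrac52B].$$

Write $w_i$ for the weighted degree of player $i$ in the game. The capacities and initial masses are:

| Site | Capacity | Initial mass |
|---|---|---|
| player $i$ | $2L+6B+w_i$ | $w_i-W_i(0)$ |
| $u$ | $\Gamma+BL+2$ | $\Gamma q+BL$ |
| $u'$ | $\Gamma+(B+2)L+2$ | $(B+2)L$ |
| $o_0$ | $L+8B^2$ | $\sum_i\omega_i(0)$ |
| $o_1$ | $L+8B^2$ | $Lq+2\sum_i\omega_i(1)$ |

Property 1 can be read off these values. For the rest, we prove by induction on the number of firings that the only possible sequence in round $t$ is

$$u,\quad u',\quad o_{t\bmod2},\quad\text{the players in the order of the game},$$

and that the amplitudes obey these bounds:

- A player's amplitude lies in $[1,1+2\mu]$.
- An oscillator's amplitude lies in $[2-16B^2/L,\,2]$.
- The $k$th driver firing has amplitude within $20B^2k/\Gamma$ of $q$.

Since $k\le2T$, the last bound is at most $1/(8L)$, so driver amplitudes lie in $(1,1+2\mu]$. The initial masses are exactly what earlier rounds ending with $\pi_0$ would leave, had players, oscillators, and drivers fired with amplitudes $1$, $2$, and $q$. The first round thus needs no separate argument. For each kind of site, we add up what it has received since it last fired.

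*Drivers.* While some player has yet to fire in the current round, the mass of $u$ is at most

$$(\Gamma+(B-1)L)(1+2\mu)\le\Gamma+(B-1)L+640B^3T+2B^2<C_u .$$

Until $u$ fires, the mass of $u'$ is at most $2(B+1)L<C_{u'}$. So neither driver is active out of turn. At their turns, their ratios of mass to capacity satisfy

$$a_u-q=\frac{\Gamma(a_{u'}-q)+L\sum_i(a_i-q)-2q}{C_u},$$

$$a_{u'}-q=\frac{\Gamma(a_u-q)+L\sum_i(a_i-q)+L(a_o-2q)-2q}{C_{u'}},$$

where the right sides contain the most recent amplitudes of the other driver, of each player, and of an oscillator. In each numerator, the terms after the first total at most $B^2+(16B^2+2B)+3\le20B^2$ in absolute value. Both capacities exceed $\Gamma$, so the deviation from $q$ grows by at most $20B^2/\Gamma$ per firing. In particular, each driver is active at its turn.

*Oscillators.* Between two of its turns, an oscillator receives two firings from $u'$ and two from each player, and the second firing of $u'$ comes last. Before that firing, its mass is at most $(L+5B^2)(1+2\mu)<L+8B^2$, so it is inactive. Afterwards its mass lies in $[2L,\,2L+8B^2]$. It is then active, with amplitude in the stated range.

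*Players.* From the firing of player $i$ in round $t-1$ until the oscillator fires in round $t$, the mass of $i$ is at most $(2L+w_i)(1+2\mu)<C_i$. From then until $i$ fires again, if all amplitudes had their nominal values $1$, $2$, and $q$, the mass would be

$$\big(w_i-W_i(t-1)\big)+2Lq+\big(4B+c_i(t)\big)+\sum_{j\text{ already moved in round }t}w_{ij}\;=\;C_i+\xi_i .$$

The true mass differs from this by at most

$$2L\cdot\frac1{8L}+\frac{5B}2\cdot\frac{16B^2}L+2B\cdot2\mu<\frac12 .$$

The excess $\xi_i$ is a nonzero integer, so $i$ is active exactly when it may move in the game. Since $\xi_i\le2B$, its amplitude is at most $1+(2B+\frac12)/(2L)\le1+2\mu$.

This completes the induction. When the game stops, the same estimates show that every site is inactive. Properties 2 and 3 follow, as $2\mu\le1/(4T)$. ∎

**Remark 1** The slack in the capacities is essential. Suppose that $C_i=\sum_jw_{ij}$ at every site, and that every site has fired. The least recently fired site has since received a firing of amplitude above 1 from each neighbor, so it is active. A fixed cyclic order is then legal forever, and a forced order can only be periodic.

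### 3.4. Relating the sandpile to push and its anti-derivatives

We complete the construction with three vertices. The seed $s$ loads the sandpile. It sends almost all of its residual, however, to a tightly joined pair $f,g$, which it leaves just below the threshold. The last step of a long simulation tips $f$ over. The pair then exchanges many pushes, and so turns one bit into a constant amount of output.

**Theorem 2** *Fix a rational $\rho\in[0,1)$ and $\varepsilon>0$. Given a NOR network with $N$ gates and an integer $T\ge t^*$, we can construct, in time polynomial in $N$ and $\log T$, an instance with a single seed and a marked vertex $f$. It has $48N+7$ vertices. Its weights, and the numerators and denominators of $\beta$ and $\tau$, are bounded by a polynomial in $N$ and $T$. In every run:*

1. *Until the first push at $f$, at most one vertex is active at any time.*
2. *If $t^*<T$, then $x_f=0$ and $\|\mathbf x\|_1\le\varepsilon$.*
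3. *If $t^*=T$, then $x_f>0$ and $\|\mathbf x\|_1\ge(1-\rho)/2-\varepsilon$.*

**Proof** Build the sandpile of Lemmas 2 and 3, with initial masses $m_i$. Let $p=p_{T\bmod2}$, $Z=\sum_iC_i$, and $\nu=\rho/(1-\rho)$. Let $K$ be the least integer that is at least $8(2+\nu)TZ$ and at least a sufficiently large constant depending on $\rho$ and $\varepsilon$. Constants in $O(\cdot)$ below depend only on $\rho$. Set

$$\beta=1-\frac1K,\qquad\Phi=K^3,\qquad\Lambda=\frac{(1+\nu)(\Phi+2)}\beta-\Big(T-\frac12\Big).$$

Then $\Lambda\ge\Phi$ and $\Lambda=(1+\nu)\Phi\,(1+O(1/K))$.

*The graph.* Keep the sandpile weights between sites. Add vertices $s,f,g$ with

$$A_{fg}=\Phi,\qquad A_{sf}=A_{pf}=1,\qquad A_{sg}=\beta,\qquad A_{si}=\frac{m_i+\nu C_i}\Lambda\quad\text{for each site }i,$$

omitting edges of weight zero. The weights from $s$ to the sites total at most $(2+\nu)Z/\Phi\le1/(8TK^2)$. Finally, join each site $i$ to $g$ with the weight that makes $d_i=\beta C_i$. By property 1 of Lemma 3,

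$$A_{gi}\ge2-C_i/K-A_{si}-1>\tfrac12 .$$

The graph is therefore connected, and

$$d_f=\Phi+2\le d_g\le\Phi+K,\qquad1\le d_s\le2 .$$

Take $s$ as the seed, and choose $\tau$ so that $\kappa=1/(Kd_s(\Lambda+\nu))$. The seed then starts at height $\Lambda$, and every other vertex starts at height $-\nu$.

The weights have a polynomially bounded common denominator. Multiplying them by it, and dividing $\tau$ by it, makes them integers without changing any run or output. We analyze the unscaled instance.

*The simulation.* The first push must be at $s$. By (2), it leaves $h_i=m_i/C_i$ at each site, and

$$h_f=1-\frac{\beta(T-\frac12)}{d_f},\qquad h_g=h_g^0:=-\nu+\frac{\beta^2\Lambda}{d_g}.$$

Here $h_g^0=1-O(1/K)$. Also $h_g^0\le-\nu+\beta(1+\nu)\le1-1/K$, because $\beta\Lambda\le(1+\nu)d_g$.

Between sites we have $\beta A_{ij}/d_i=w_{ij}/C_i$. So, as long as only sites are pushed, the quantities $C_ih_i$ evolve exactly as the sandpile masses. During this time the amplitudes of any one site total at most $2T$. The height of $s$ thus stays below $1/(4K^2)$, and the height of $g$ rises by at most $2TZ/\Phi<1/K$. Neither becomes active.

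The vertex $f$ becomes active exactly when the amplitudes of $p$ total more than $T-\frac12$. By property 3 of Lemma 3, this happens at the $T$th firing of $p$ and no earlier. That firing occurs if and only if $t^*=T$, and it is then the last firing of the sandpile. This proves claim 1 and the statements about $x_f$.

*The case $t^*<T$.* The run ends when the sandpile stops, so

$$\|\mathbf x\|_1\le\kappa d_s\Lambda+2T\kappa Z\le2/K\le\varepsilon .$$

*The case $t^*=T$.* Let $\gamma=\beta\Phi/d_g$, so that $0<1-\gamma\le1/K+1/K^2$. A push of amplitude $a$ at either of $f,g$ raises the height of the other by at least $\gamma a$. After the first push at $f$, the height of $g$ is at least

$$H:=h_g^0+\gamma=2-O(1/K).$$

In any run, an active vertex is eventually pushed, its height does not fall before then, and its height is nonnegative ever after. By induction on $k$, the run therefore contains distinct pushes, alternately at $g$ and $f$, with amplitudes at least $H\gamma^k$, for all $k\ge0$ with $H\gamma^k>1$. These amplitudes total at least $(H-1)/(1-\gamma)$. Using $d_s\le2$ and $1+\nu=1/(1-\rho)$,

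$$\|\mathbf x\|_1\ge\kappa\Phi\,\frac{H-1}{1-\gamma}\ge\frac{\Phi}{2(\Lambda+\nu)}\big(1-O(1/K)\big)=\frac{1-\rho}2-O(1/K).$$

This proves claim 3. ∎

**Corollary 1** *Fix a rational $\rho\in[0,1)$ and $0<\varepsilon<(1-\rho)/4$. For weighted single-seed instances written in binary, it is PSPACE-hard to distinguish the case that every output has $\|\mathbf x\|_1\le\varepsilon$ from the case that every output has $\|\mathbf x\|_1\ge(1-\rho)/2-\varepsilon$. It is also PSPACE-hard to decide whether a given vertex is in the support of the output, even when all runs agree on the answer.*

**Proof** We use the standard passage from machines to iterated circuits (cf. Goles et al., 2016). Take a polynomial-space machine and an input. Choose an integer $J\ge2$, with polynomially many bits, that exceeds the running time. A state consists of a machine configuration, a counter, and a flag. The map $\Psi$ advances the machine unless it has halted, and increments the counter. It raises the flag if the machine has rejected or the counter has reached $J$. From the initial state $\zeta$, the flag first rises at step $J$ if the input is accepted, and earlier otherwise.

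Store each bit together with its complement. Then $\Psi$ has a polynomial-size layered circuit of AND, OR, and copy gates with fan-in at most two. Replace each layer by two layers of NOR gates, and let $\Delta$ be the resulting depth. Identifying the inputs with the last layer gives a NOR network. Initialize its last layer to $\zeta$, and the other layers to the values that the circuit computes from $\zeta$.

At time $t$, the last layer holds $\Psi^{\lceil t/\Delta\rceil}(\zeta)$. Let gate 1 be the flag, and set $T=(J-1)\Delta+1$. Then $t^*\le T$, with equality exactly when the machine accepts. Now apply Theorem 2. ∎

We can now state the threshold.

**Theorem 3** *Fix a rational $\rho\in[0,1)$ and a constant $\delta\ge0$, and consider weighted instances written in binary.*

1. *If $\delta>(1-\rho)/4$, then push has a polynomial-size anti-derivative with error $\delta$, and it can be solved in polynomial time.*
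2. *If $\delta<(1-\rho)/4$, then push has no polynomial-size anti-derivative with error $\delta$, unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$.*

**Proof** For the first part, it suffices to compute a vector within $\delta$ of an output in polynomial time, since that computation can serve as the read-out map. Fix a rational $\alpha_0>0$ with $\sqrt{\alpha_0}\le\delta-(1-\rho)/4$. If $\alpha\le\alpha_0$, solve Prob. (3) twice and return the vector $\bar{\mathbf x}$ of Theorem 1. Otherwise $1/(1-\beta)$ is bounded by a constant, and we return the output of the run in Lemma 1, or zero if $\tau\ge1$. Each push adds only $O(|I|)$ bits to a common denominator, so exact arithmetic takes polynomial time.

For the second part, take $0<\varepsilon<(1-\rho)/4-\delta$ and an instance from Corollary 1. With an NP oracle, we can find a minimizer $y$ of $F(I,\cdot)$ in polynomial time, by binary search on the value followed by fixing the bits of $y$ one at a time. In one case of the corollary, $\|X(I,y)\|_1\le\varepsilon+\delta<(1-\rho)/4$. In the other, $\|X(I,y)\|_1>(1-\rho)/4$. Thus $\mathrm{PSPACE}\subseteq\mathrm P^{\mathrm{NP}}$, and the reverse inclusion always holds. ∎

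**Remark 2** The argument applies equally to optimality conditions. Suppose a system of conditions on polynomially many bits is checkable in polynomial time and always has a solution. If every solution reads out to within a constant $\delta<(1-\rho)/4$ of an output, then guessing a solution gives $\mathrm{PSPACE}=\mathrm{NP}$.

**Remark 3** The reduction also limits problems whose size grows with $1/\alpha$. By Lemma 1, writing out a run gives an exact description of size polynomial in $|I|$ and $1/\alpha$. In Theorem 2, $1/\alpha$ is polynomial in $N$ and $T$. An anti-derivative with constant error below $(1-\rho)/4$, and with size and evaluation time $\mathrm{poly}(|I|)\,\alpha^{-o(1)}$, would therefore let an NP oracle machine decide quantified Boolean formulas on $k$ variables in time $2^{o(k)}$ times a polynomial in their length.

## 4. An illustrative example

The constants in Theorem 1 already appear on a single edge of weight one, with $\mathbf v=(\frac12,\frac12)$. At $\tau=(1-\beta)/2$, both heights equal 1 and push returns zero. Now lower $\tau$ very slightly. The pushes alternate between the endpoints, and in the limit their amplitudes are

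$$1,\quad1+\beta,\quad(1+\beta)\beta,\quad(1+\beta)\beta^2,\quad\dots,$$

until they fall below 1. These sum to $1/(1-\beta)+O(1)$, so $\|\mathbf x\|_1=(1-\rho)/2+O(1-\beta)$. Meanwhile $\mathbf x(\tau)$ tends to zero, and $\|\mathbf x(\tau')\|_1$ tends to $1-\tau'/\tau$. Both bounds of Theorem 1 are thus attained as $\beta\to1$.

*Table 1. Values for the single edge with $\rho=1/2$, in the limit as $\tau$ increases to $(1-\beta)/2$.*

| $\beta$ | Pushes | $\lVert\mathbf x\rVert_1$ | $\lVert\mathbf x(\tau)\rVert_1$ | $\lVert\mathbf x(\tau')\rVert_1$ | $\lVert\bar{\mathbf x}\rVert_1$ |
|---|---|---|---|---|---|
| 0.5 | 2 | 0.3125 | 0 | 0.3750 | 0.1875 |
| 0.9 | 8 | 0.2728 | 0 | 0.2750 | 0.1375 |
| 0.99 | 70 | 0.2513 | 0 | 0.2525 | 0.1263 |
| $\to1$ | $\to\infty$ | 0.25 | 0 | 0.25 | 0.125 |

The jump alone is no obstacle to an anti-derivative, since a nonconvex objective could test which side of it an instance is on. Theorem 2 attaches a graph to this edge that makes the test PSPACE-hard. Without that test, the best worst-case choice is halfway between the two outcomes, which is where $\bar{\mathbf x}$ lies in the limit.

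## 5. Discussion and Conclusion

At $\rho=1$, the limit of push is described by one convex program, however slowly the procedure converges. At every fixed rational $\rho<1$, the output can depend on an arbitrary polynomial-space computation. For weighted graphs with small teleportation probability, we have determined how much of that output optimization can recover. Two copies of the Gleich–Mahoney problem locate it to within about $(1-\rho)/4$, and no polynomial-size problem improves the constant unless $\mathrm{PSPACE}=\mathrm P^{\mathrm{NP}}$. In this worst-case sense, $\ell_1$ regularization remains an optimal explanation of push after it has stopped being an exact one.

Our lower bound relies on widely varying weights and very small $\alpha$. It leaves room for informative descriptions on unweighted graphs, or at a fixed value such as $\beta=0.85$, where a lower bound would need a narrower notion than Definition 1. It also concerns the update rule that Gleich and Mahoney state, which includes the ordinary full push at $\rho=0$. The original lazy rule of Andersen et al. (2006) retains a fraction of the current residual, so a vertex remembers its earlier amplitudes. We have not proved the corresponding result for that rule.
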